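# Collapse of Stabilized Data Augmentation for Normal Mixtures and a Sharp Class Size Threshold under Separation

Claude

*Autonomous unpublished manuscript*

SUMMARY

To use improper priors for normal mixtures, Diebolt and Robert rejected allocations that leave too few observations in a component. To avoid degenerate solutions, they then replaced the simulated scales by conditional means. We ask what the resulting algorithm converges to. Consider $k\ge2$ components in dimension $d$, each required to hold at least $m\ge d+1$ observations, with $k$, $d$ and $m$ fixed as the sample grows. If $m<3d$, the stationary distribution collapses for data from any finite normal mixture: $k-1$ components hold exactly $m$ observations and the fit tends to a single normal distribution. If $m=3d$, at least one component collapses with probability bounded away from 0. If $m>3d$, the stationary distribution is consistent for $k$-component mixtures whose means are a sufficiently large dilation of a configuration in general position. For these mixtures, consistency thus holds if and only if $m\ge3d+1$.

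*Keywords*: CONSISTENCY; DATA AUGMENTATION; DEGENERACY; MARKOV CHAINS; NON-INFORMATIVE MODELLING; STOCHASTIC EM ALGORITHM

## 1. INTRODUCTION

### 1.1. *Truncation and Stabilization*

Bayesian sampling for a mixture alternates between allocating the observations and generating the parameters. With an improper prior, the second step is undefined when a component receives too few observations. Diebolt and Robert (1994), section 3.4, therefore truncated the allocations, keeping at least two observations in each univariate normal component. Since the sampler sometimes drifted to degenerate solutions, they made a second change in their section 5.2, setting the scales to their conditional posterior means. We call the result *stabilized data augmentation*.

The allocations still form a finite Markov chain with positive transitions, so their duality principle still gives geometric convergence. However, the limit is no longer their pseudoposterior distribution, and it does not seem to have been identified.

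In Section 3, we show that for large samples this limit is concentrated on the very solutions that stabilization was meant to avoid. The failure occurs for every normal mixture and every minimal class size $m<3d$, and with probability bounded away from 0 for $m=3d$. In Section 4, we show that $m>3d$ restores consistency for sufficiently separated means in general position. On the line, the required number of observations per component is thus four.

The threshold has a simple explanation. Among $n$ observations, some $m$ lie within about $n^{-m/(m-d)}$ of a hyperplane, while the nearest other observation is at distance about $1/n$. A component fitted to these $m$ points sees the rest of the sample at $n^{d/(m-d)}$ standard deviations. When its scale is not simulated, it leaves them with probability roughly $\exp(-n^{2d/(m-d)})$. Ordinary rearrangements of the sample have probability $\exp(-Cn)$, and the exponents agree at $m=3d$.

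### 1.2. *Earlier Work*

Spurious maxima of the likelihood, caused by a few nearly coplanar points, have been known since Day (1969). Biernacki and Chrétien (2003) studied the attraction of the EM algorithm to degenerate solutions. Policello (1981) conditioned on two observations per component, and Wasserman (2000) justified the truncated posterior asymptotically through data-dependent priors.

The closest results concern the stochastic EM algorithm, SEM (Celeux and Diebolt, 1985; Celeux *et al.*, 1996). Diebolt and Celeux (1993) obtained the asymptotics of its stationary distribution when only a mixing proportion is unknown. Nielsen (2000) treated general models under regularity and tightness conditions. Blömer *et al.* (2014) showed that one SEM step for normal mixtures is close to an EM step when no weight is too small. These results do not control the stationary mass near singular covariance matrices, which is the issue here.

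Comparing exponentially small probabilities of entry and exit follows the idea of Freidlin and Wentzell (1984), although we use none of their theorems. Our geometric estimates are related to those of Grimmett and Janson (2003) for smallest random triangles.

### 1.3. *Notation*

The observations $x_1,\ldots,x_n$ are independent with distribution $F$ and density $f$, a finite mixture of non-singular normal distributions on $\mathbf R^d$. The fitted parameter is $\theta=(p_j,\mu_j,\Sigma_j)_{j\le k}$, with $k\ge2$ and $p_j>0$. We write
$$g_j=p_j\phi(\cdot|\mu_j,\Sigma_j),\qquad g=\sum_jg_j,\qquad r_j=g_j/g,\qquad P(z|\theta)=\prod_ir_{z_i}(x_i),$$
where $z\in\{1,\ldots,k\}^n$ is an allocation. For fixed $m\ge d+1$, $A$ is the set of allocations whose classes all contain at least $m$ observations.

A set $S$ of observations has mean $\bar x_S$ and covariance matrix $V_S$, with divisor $|S|$. Put $\|y\|_V^2=y^{\rm T}V^{-1}y$ and $D_S(y)=\|y-\bar x_S\|_{V_S}$, so that
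$$\sum_{y\in S}D_S(y)^2=d|S|.\tag{1.1}$$
For class $j$ of an allocation we write $n_j$, $\bar x_j$, $V_j$ and $D_j$. Finally,
$$L=\log n,\qquad\gamma_r=d/(r-d).$$
Positive constants $c$ and $C$ may change between occurrences and do not depend on $n$ or on the sample. Inequalities are asserted for large $n$.

## 2. STABILIZED DATA AUGMENTATION

### 2.1. *The Algorithm*

Starting from $z^{(0)}\in A$, iteration $t$ is

(a) generate $\theta^{(t)}$ from a given distribution depending on $x$ and $z^{(t)}$,

(b) generate $z^{(t+1)}\sim P(z|\theta^{(t)})\mathbf I_A(z)/P(A|\theta^{(t)})$.

Let $\Lambda(z,\theta)$ be the amount by which $\sum_i\log g_{z_i}(x_i)$ falls short of its maximum over $\theta$. With $\psi(y)=y-1-\log y\ge0$,
$$\Lambda(z,\theta)=\sum_jn_j\left\{\psi\left(\frac{np_j}{n_j}\right)+\tfrac12{\rm tr}\,\psi(\Sigma_j^{-1/2}V_j\Sigma_j^{-1/2})+\tfrac12\|\mu_j-\bar x_j\|^2_{\Sigma_j}\right\}.\tag{2.1}$$
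The algorithm is *stabilized* if, for a constant $B$, step (a) always satisfies
$$B^{-1}V_j\le\Sigma_j\le BV_j,\qquad\mathbf E[\exp\{\Lambda(z,\theta)/2\}\,|\,x,z]\le B.\tag{2.2}$$
We assume this throughout. The unique stationary distribution of $(z^{(t)},\theta^{(t)})$ is denoted by $\Pi_n$.

Call $\theta$ *typical* if $\Lambda(z,\theta)\le2\log(2B)$. Step (a) gives a typical value with probability at least $\frac12$. For such a value, $p_j$ is of exact order $n_j/n$ and $\|\mu_j-\bar x_j\|_{\Sigma_j}\le C$.

#### 2.1.1. *Example 1*

Let $\Sigma_j=\kappa(n_j)V_j$, where $0<\kappa(i)=1+O(1/i)$. Generate independently $\mu_j\sim\mathcal N(\bar x_j,\Sigma_j/n_j)$ and $p\sim\mathcal D(n_1+\alpha_1,\ldots,n_k+\alpha_k)$, with fixed $\alpha_j\ge0$.

In expression (2.1), the covariance terms are bounded and the mean terms sum to $\chi^2_{kd}/2$. The weight terms contribute the factor $\mathbf E\prod_j(n_j/np_j)^{n_j/2}$ to condition (2.2). This Dirichlet moment is bounded, because $\Gamma(i+\alpha)/\Gamma(i/2+\alpha)$ is of exact order $(2i/e)^{i/2}$. The algorithm is therefore stabilized.

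The data augmentation scheme of Diebolt and Robert (1994), section 5.2, is the case $d=1$, $m=2$, with $\kappa(i)=(i/2)\,\Gamma(i/2)^2/\Gamma\{(i+1)/2\}^2$. Here we have restored a factor $2^{-1/2}$ that is missing from their printed posterior mean.

#### 2.1.2. *Example 2*

If step (a) returns the complete data maximum likelihood estimate, then $\Lambda=0$. This is SEM with inadmissible allocations redrawn.

### 2.2. *Geometry of the Sample*

Put $K_0=(d+1)\{d(m+1)\}^{1/2}$ and define
$$E_S=\{y:D_S(y)\le K_0\},\qquad q(S)=F(E_S).$$
By equation (1.1), the ellipsoid $E_S$ contains at least $\min(|S|,m+1)$ points of $S$.

Let $\mathcal B=\{y:|y|\le L\}$. We use three properties of $F$. Its one-dimensional marginals have uniformly bounded densities. The complement of $\mathcal B$ has probability at most $\exp(-cL^2)$. Finally, since $|\nabla\log f(y)|\le C(1+|y|)$, moving a point of $\mathcal B$ by at most $2/L$ changes $f$ by a bounded factor.

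We also use an elementary fact. If a simplex has maximal volume among those with vertices in a finite set, every point of that set has barycentric coordinates in $[-1,1]$.

*Lemma 1.* Let $\eta>0$. With probability tending to 1:

(a) the sample lies in $\mathcal B$, any $d+1$ observations are affinely independent and $\sum_i|x_i|^4\le Cn$;

(b) the empirical distribution satisfies $|F_n(E)-F(E)|\le C[\{F(E)L/n\}^{1/2}+L/n]$ for all ellipsoids and slabs $E$;

(c) for $r=m,m+1$, every set $S$ with $|S|\ge r$ satisfies $q(S)\ge n^{-1-\gamma_r-\eta}$.

*Proof.* Part (a) is immediate. Part (b) is the relative deviation inequality for a Vapnik–Chervonenkis class (Boucheron *et al.* (2005), section 5.1).

For part (c), consider $r$ independent observations, and the event that they lie in $\mathcal B$ and their convex hull $H$ has $F(H)\le t$. Up to a constant factor in probability, we may suppose that the first $d+1$ points $y_0,\ldots,y_d$ span a simplex of maximal volume $v$. For each of the $r$ points $y$, the set $y+L^{-2}(H-y)$ lies in $H$ and has diameter at most $2/L$. Hence
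$$vf(y)\le t':=CL^{2d}t.$$
Given the simplex, each remaining point must lie in a set of volume at most $Cv$ on which $f\le t'/v$. This has probability at most $Ct'$.

Next, $v=bs/d$, where $s$ is the distance from $y_0$ to the hyperplane through $y_1,\ldots,y_d$ and $b$ is the volume of that face ($b=1$ if $d=1$). Given the face, the probability that $y_0\in\mathcal B$ and $vf(y_0)\le t'$ is at most
$$CL^{d-1}\int_0^{2L}\min\{1,t'/(bs)\}\,{\rm d}s\le C_\epsilon L^d(t'/b)^{1-\epsilon},\qquad0<\epsilon<1.$$
Now $b$ is proportional to a product of successive distances to proper affine subspaces. Bounded marginal densities therefore give $\mathbf Eb^{\epsilon-1}<\infty$.

The event thus has probability at most $C_\epsilon L^Ct^{r-d-\epsilon}$. Take $t=n^{-r/(r-d)-\eta}$ and $\epsilon$ small, and sum over the at most $n^r$ subsets. Since $E_S$ contains the convex hull of $r$ observations, part (c) follows. ∎

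From now on the sample satisfies lemma 1, with $\eta$ as small as needed. The ellipsoid $E_S$ lies in a slab of width $C\lambda_{\min}(V_S)^{1/2}$, and by Chebyshev's inequality so does half of $S$. Parts (c) and (b) then give, for fixed $a>0$,
$$V_S\ge n^{-C}I\quad\text{if }|S|\ge m,\qquad V_S\ge ca^2I\quad\text{if }|S|\ge an.\tag{2.3}$$

The next lemma shows how a class can widen in a bounded number of steps.

*Lemma 2.* Let $0<\gamma<\gamma'$. There is an integer $T$ with the following property. Let $S_j^0$ be at most $k$ sets, each with at least $m$ observations and $q(S^0_j)\ge n^{-1-\gamma}$. Let $\Phi$ be a set of at most $km$ observations. Then there are sets $S_j^t$ of size $m$, $1\le t\le T$, disjoint from $\Phi$ and from each other at each $t$, such that
$$D_{S_j^{t-1}}\le n^{\gamma'}\text{ on }S_j^t,\qquad D_{S_j^T}\le CL\text{ on the whole sample}.$$

*Proof.* We construct a successor $S'$ of a set $S$ with $q(S)\ge n^{-1-\gamma}$, avoiding at most $2km$ forbidden observations. Let $\rho=n^{(\gamma+\gamma')/2}$, and let $a$ be the shortest semi-axis of $E_S$.

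If $\rho a\ge1/L$, every observation has $D_S\le2K_0\rho L^2\le n^{\gamma'}$.

Otherwise, the dilation of $E_S$ by $\rho$ about its centre contains at least $\rho/3$ non-overlapping translates of $E_S$ along the shortest axis. Each is shifted by less than $1/L$, so has probability at least $cF(E_S\cap\mathcal B)\ge c\,q(S)$. The dilation thus has probability at least $c\rho q(S)$, which is much larger than $L/n$.

In both cases, by lemma 1(b), there is a set $Y$ of at least $cn\min\{1,\rho q(S)\}$ permitted observations on which $D_S\le n^{\gamma'}$. Let $S'$ consist of $m$ points of $Y$, including the vertices of a simplex of maximal volume. Barycentric coordinates and equation (1.1) give $Y\subset E_{S'}$. By lemma 1(b) again,
$$q(S')\ge\min\{c,n^\gamma q(S)\}.$$
After $T>1+1/\gamma$ steps we have $q\ge c$. The shortest semi-axis is then bounded below, which gives the last assertion. ∎

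### 2.3. *Transition Probabilities*

Let $\theta$ be produced from $z$ by step (a), and write $\Lambda=\Lambda(z,\theta)$. Expression (2.1) gives $\log p_j\ge-L-1-\Lambda$ and $\|\mu_j-\bar x_j\|^2_{\Sigma_j}\le2\Lambda$. Since $n^{-C}I\le\Sigma_j\le BL^2I$,
$$g\le n^C,\qquad-C(L+\Lambda+D_j^2)\le\log g_j\le C(L+\Lambda)-cD_j^2.\tag{2.4}$$
Each class has $m$ points with $D_j\le K_0$. Consequently
$$r_j\ge\exp\{-C(L+\Lambda+D_j^2)\},\qquad P(A|\theta)\ge\exp\{-C(L+\Lambda)\}.\tag{2.5}$$

*Lemma 3.* For parameters produced by step (a), $\prod_ig(x_i)\le e^{Cn}$. Moreover, suppose that along a sequence of such parameters $g=\tilde g+h$, where $\tilde g(y)\ge c\exp(-C|y|^2)$ and $h$ is a sum of components whose weights tend to 0. Then
$$\sum_i\log\{1+h(x_i)/\tilde g(x_i)\}=o(n).$$

*Proof.* The level sets of $g_j$ are ellipsoids. For fixed $a>0$, lemma 1(b) therefore gives
$$\int\log(1+g_j/a)\,{\rm d}F_n=\int_0^{n^C}\frac{F_n(g_j>t)}{a+t}\,{\rm d}t\le\int\log(1+g_j/a)\,{\rm d}F+o(1)\le\frac{Cp_j}a+o(1).$$
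Subadditivity of $\log(1+y)$, with $a=1$, gives the first assertion. For the second, use
$$\log(1+h/\tilde g)\le\log(1+h/a)+\log^+(a/\tilde g).$$
The sample average of the first term on the right tends to 0. By the fourth-moment bound, that of the second is at most $C/\log(1/a)$ for $a<1$. Let $a\to0$. ∎

## 3. COLLAPSE

### 3.1. *Degenerate Classes*

A class $S$ is *$\gamma$-degenerate* if $|S|=m$ and $q(S)<n^{-1-\gamma}$.

*Theorem 1.* Let $F$ be any finite mixture of non-singular normal distributions on $\mathbf R^d$. Consider a stabilized algorithm with $k\ge2$ components, and let $0<\gamma<d/(m-d)$.

(a) If $d+1\le m<3d$ then, with probability tending to 1,
$$\Pi_n(k-1\text{ classes are }\gamma\text{-degenerate})\ge1-\exp(-n^{2\gamma}).$$

(b) If $m=3d$ then, with probability bounded away from 0 for large $n$,
$$\Pi_n(\text{some class is }\gamma\text{-degenerate})\ge1-\exp(-n).$$

Since $\Lambda$ is bounded in probability, a degenerate class has weight of order $1/n$. In case (a), the fitted mixture therefore tends in total variation, in probability, to the single normal distribution with the mean and covariance of $F$. This is so even when $F$ has exactly $k$ widely separated components.

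### 3.2. *Isolated Sets*

A set $S$ of $m$ observations is *$R$-isolated* if $D_S(x_i)\ge R$ for every $x_i\notin S$.

*Lemma 4.*

(a) If $0<\gamma<\gamma_m$ then, with probability tending to 1, there are $km$ disjoint $n^\gamma$-isolated sets.

(b) For every $M>0$, the probability that an $Mn^{\gamma_m}$-isolated set exists is bounded away from 0 for large $n$.

*Proof.* Write $y=(y',y'')\in\mathbf R^{d-1}\times\mathbf R$. Choose small cubes $Q_1,\ldots,Q_m$ in $\mathbf R^{d-1}$ such that points from any $d$ different cubes are uniformly affinely independent. No cubes are needed when $d=1$.

An ordered tuple $(y_1,\ldots,y_m)$ of distinct observations is *flat* if, for some affine function $\chi$ with coefficients in $[-1,1]$,
$$y_a'\in Q_a,\qquad|y_a''-\chi(y_a')|\le\delta\qquad(1\le a\le m).$$
Any $d$ of these points determine $\chi$ on the cubes to within $C\delta$. Thus, given $s$ of its points, a tuple is flat with probability at most $C\delta^{m-\max(s,d)}$. Placing the first $d$ points near $y''=0$, and the others within $\delta$ of their hyperplane, gives the unconditional lower bound $c\delta^{m-d}$.

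Hence the number $X$ of flat tuples has mean $\lambda$ of exact order $n^m\delta^{m-d}$. For $n\delta\le1$, counting pairs of tuples with $s$ common points gives
$${\rm var}(X)\le C\lambda^2\sum_{s=1}^mn^{-s}\delta^{-(s-d)_+}\le C\lambda^2(n^{-1}+\lambda^{-1}).\tag{3.1}$$

For a flat tuple $S$, let $\ell(y)=y''-\hat\chi(y')$, where $\hat\chi$ interpolates the first $d$ points. Since $|\ell|\le C\delta$ on $S$,
$$D_S(y)\ge c|\ell(y)|/\delta-1.$$
Call the tuple *clear* if every other observation has $|\ell|>w$. Given the tuple, this has probability at least $(1-Cw)^n$.

For part (a), take $\delta=n^{-1-\gamma_m+\epsilon}$ and $w=n^{-1-\epsilon}$, where $0<2\epsilon<\gamma_m-\gamma$. Then $\lambda\to\infty$ and $X/\lambda\to1$ in probability. The expected number of flat tuples that are not clear is $o(\lambda)$. So a clear tuple exists with probability tending to 1, and it is $n^\gamma$-isolated. The same argument applies with the tuples restricted to each of $km$ disjoint blocks of $\lfloor n/km\rfloor$ indices.

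For part (b), take $\delta=\epsilon n^{-1-\gamma_m}$ and $w=1/n$, with $\epsilon$ so small that clear tuples are $Mn^{\gamma_m}$-isolated. Their number $Y$ satisfies $\mathbf EY\ge c\lambda$ and $\mathbf EY^2\le C(\lambda^2+\lambda)$, with $\lambda$ bounded away from 0. Conclude by $\Pr(Y>0)\ge(\mathbf EY)^2/\mathbf EY^2$. ∎

### 3.3. *Proof of Theorem 1*

Increasing $\gamma$ strengthens the assertions. We may thus assume that $\gamma>\gamma_{m+1}$ and, in case (a), that $\gamma>\frac12$. By lemma 1(c), every class that is not degenerate then has $q\ge n^{-1-\gamma}$.

Choose $\gamma<\gamma'<\gamma''<\gamma_m$. Put $R=n^{\gamma''}$ in case (a), and $R=Mn^{1/2}$ with $M$ a large constant in case (b). Work on the corresponding event of lemma 4, and let $N(z)$ be the number of $R$-isolated classes. Every such class $S$ is degenerate: otherwise lemma 2, with $\Phi=S$, would give an outside observation with $D_S\le n^{\gamma'}<R$.

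*Exit.* An isolated class $j$ can change only by acquiring an outside observation $x_i$, because it must keep $m$ observations. If $x_i$ belongs to class $l$, then $D_l(x_i)^2\le dn$. Inequalities (2.4) give
$$r_j(x_i)\le g_j(x_i)/g_l(x_i)\le\exp\{C(n+\Lambda)-cR^2\}.$$
Sum over $i$ and divide by $P(A|\theta)$, using inequalities (2.5). Since $\Pr(\Lambda>\epsilon R^2)\le B\exp(-\epsilon R^2/2)$, a small fixed $\epsilon$ shows that the class changes in one iteration with probability at most $\exp(-cR^2)$.

*Entry.* Call $z$ *exceptional* if it has fewer than $k-1$ degenerate classes in case (a), or none in case (b). Let $b$ label a largest class. It is not degenerate, and there is another non-degenerate class $j$. Let $\Phi$ be the union of the degenerate classes. Some $R$-isolated set $S^*$ is disjoint from $\Phi$.

Prescribe $T+1$ iterations as follows. The degenerate classes stay fixed. The other classes, except $b$, follow the sets of lemma 2. At the last iteration, class $j$ becomes $S^*$ and the other moving classes become arbitrary disjoint $m$-sets outside $\Phi\cup S^*$. Class $b$ always receives all remaining observations.

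Class $b$ has at least $n/k$ points throughout. For typical $\theta$, inequalities (2.3) and the moment bound give $g_b(y)\ge c\exp(-C|y|^2)$. Lemma 3 then yields $\prod_ir_b(x_i)\ge e^{-Cn}$. The at most $km$ other assignments are controlled by inequalities (2.5). The path therefore has probability at least $\exp\{-C(n+n^{2\gamma'})\}$, and it increases $N$.

*Balance.* In the stationary regime, the positive and negative parts of $N(z^{(T+1)})-N(z^{(0)})$ have equal expectations. Thus
$$\Pi_n(\text{exceptional})\exp\{-C(n+n^{2\gamma'})\}\le k(T+1)\exp(-cR^2).$$
This proves case (a). In case (b), $2\gamma'<1$ and the constants do not depend on $M$ once it is large, so a sufficiently large $M$ completes the proof. ∎

## 4. CONSISTENCY

### 4.1. *Separated Mixtures*

Fix positive weights $p_l^*$, non-singular covariance matrices $\Sigma_l^*$ and points $\zeta_1,\ldots,\zeta_k$ in *general position*, meaning that any $d+1$ or fewer are affinely independent. For $d=1$, this only requires distinct points. Consider
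$$F=\sum_{l=1}^kp_l^*F_l,\qquad F_l=\mathcal N(\xi_l,\Sigma_l^*),\qquad\xi_l=\Delta\zeta_l,\tag{4.1}$$
with parameter $\theta^*$. We call $\Pi_n$ *consistent* if the mass that it gives to each neighbourhood of the set of relabellings of $\theta^*$ tends to 1 in probability.

*Theorem 2.* Let $m>3d$. There is $\Delta_0$, depending only on $(p_l^*,\Sigma_l^*,\zeta_l)_{l\le k}$, $m$ and $B$, such that $\Pi_n$ is consistent under model (4.1) whenever $\Delta\ge\Delta_0$.

Together with theorem 1, this gives the threshold.

*Corollary 1.* For a stabilized algorithm with fixed $m\ge d+1$, and model (4.1) with $\Delta$ sufficiently large, $\Pi_n$ is consistent if and only if $m\ge3d+1$.

The proof compares two probabilities. The chain reaches the true allocation with probability at least $\exp(-C_1n)$, where $C_1$ does not depend on $\Delta$. For large $\Delta$, moving far away from that allocation is much less likely.

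Let $z^*$ be the true allocation. We call its classes *clusters* and put $u_i=x_i-\xi_{z_i^*}$. Fix a realization of the infinite sample for which the cluster proportions converge and the cluster empirical distributions converge weakly, with all moments. We also require the strong law for the finitely many other averages used below. These conditions hold almost surely, and we take limits along those $n$ for which lemma 1 holds.

### 4.2. *Fixed Points*

A mixture with at most $k$ non-singular components is a *fixed point* if
$$\int r_j\tau\,{\rm d}F=\int g_j\tau\,{\rm d}y\tag{4.2}$$
for each of its components and each polynomial $\tau$ of degree at most 2. These are the population EM equations.

A pair $(z,\theta)$ produced by step (a) is *balanced* if $\Lambda(z,\theta)\le L^2$ and there is $z'\in A$ such that
$$\Lambda(z',\theta)\le L^2,\qquad\Big|\frac1n\sum_i\{\mathbf I_{z_i'=j}-r_j(x_i)\}\tau(x_i)\Big|\le n^{-1/3}\tag{4.3}$$
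for all $j$ and all monomials $\tau$ of degree at most 2.

*Proposition 1.* The $\Pi_n$-probability of a balanced pair tends to 1. Every sequence of balanced pairs has a subsequence along which some weights (possibly none) tend to 0 and the remaining components converge to a fixed point.

*Proof.* Put $\bar P(z)=\sup_\theta P(z|\theta)$. We first bound the sum of Shtarkov (1987):
$$\sum_z\bar P(z)\le n^C.\tag{4.4}$$
The differences $\log g_l(x_i)-\log g_j(x_i)$ are linear in the coefficients of the $k$ quadratics $\log g_j$. Compare them with all levels $s/n$, for integers $|s|\le n^2$. These polynomially many hyperplanes, in fixed dimension, produce at most $n^C$ sign patterns.

If $\theta$ and $\tilde\theta$ have the same pattern, then
$$r_j(x_i)\le(e^{1/n}+ke^{-n})\tilde r_j(x_i)+e^{-n}.$$
Indeed, either some difference exceeds $n$, and $r_j\le e^{-n}$, or $1/\tilde r_j\le e^{1/n}/r_j+ke^{-n}$. Each pattern thus contributes at most $(e^{1/n}+2ke^{-n})^n\le C$, which proves inequality (4.4).

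Let $\mathcal L(\theta)=\prod_ig(x_i)$. As in the ascent argument of Dempster *et al.* (1977),
$$\Lambda(z^{(1)},\theta^{(0)})=\Lambda(z^{(1)},\theta^{(1)})+\log\frac{\mathcal L(\theta^{(1)})}{\mathcal L(\theta^{(0)})}+\log\frac{P(z^{(1)}|\theta^{(1)})}{P(z^{(1)}|\theta^{(0)})}.$$
Take stationary expectations. The first term on the right has bounded mean. The second is integrable by inequalities (2.4) and has mean 0. By Jensen's inequality, the third has conditional mean at most $\log\{n^C/P(A|\theta^{(0)})\}$. Inequalities (2.5) give
$$\mathbf E\Lambda(z^{(1)},\theta^{(0)})\le CL.$$

Take $z'=z^{(1)}$. Both bounds on $\Lambda$ hold with probability tending to 1, by Markov's inequality. Without truncation, Hoeffding's inequality bounds the probability that the moment condition fails by $C\exp(-cn^{1/3}/L^4)$. On $\Lambda(z^{(0)},\theta^{(0)})\le L^2$, truncation multiplies this by at most $\exp(CL^2)$. The first assertion follows.

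For the second, pass to a subsequence on which the class proportions of $z'$ converge. Classes with positive limits have bounded $\bar x_j$, $V_j$ and $V_j^{-1}$, so we may assume that these converge too. As $\Lambda(z',\theta)=o(n)$, the corresponding components of $\theta$ have the same limits, and the other weights vanish.

If $h$ is the sum of the vanishing components, lemma 3 gives $\int(h/g)\,{\rm d}F_n\to0$. By the Cauchy–Schwarz inequality they can be removed from condition (4.3), whose limit is then equation (4.2). ∎

From here on, **$c$ and $C$ do not depend on $\Delta$**, which is taken large. Terms $o(n)$, and the meaning of 'large $n$', may depend on $\Delta$. The second bound in (2.3) is uniform in $\Delta$, since the bound on the marginal densities of $F$ is.

*Lemma 5.* For every fixed point, there is a map $l\mapsto j(l)$ from clusters to components such that
$$-\int\log r_{j(l)}\,{\rm d}F_l\le C\qquad(1\le l\le k),$$
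and at most one component receives more than $d$ clusters.

*Proof.* The density $r_jf/p_j$ has mean $\mu_j$, covariance $\Sigma_j$ and marginal densities at most $C/p_j$. Hence $\Sigma_j\ge cp_j^2I$, and
$$\int|\nabla\log g|\,{\rm d}F\le\sum_j\int r_j|\Sigma_j^{-1}(y-\mu_j)|\,{\rm d}F\le\sum_jp_j({\rm tr}\,\Sigma_j^{-1})^{1/2}\le C.\tag{4.5}$$

Choose $j=j(l)$ with $\int r_j\,{\rm d}F_l\ge1/k$. Then $p_j\ge c$, $\Sigma_j\ge cI$, and $r_j\ge1/(2k)$ on a set of $F_l$-probability at least $1/(2k)$. Since $\int r_j\|y-\mu_j\|^2_{\Sigma_j}{\rm d}F\le d$, this set contains a point with both $|y-\xi_l|$ and $\|y-\mu_j\|_{\Sigma_j}$ bounded. Therefore
$$\|\xi_l-\mu_j\|_{\Sigma_j}\le C.\tag{4.6}$$

Inequalities (4.5) and (4.6) give $\int|\nabla\log r_j|\,{\rm d}F_l\le C$. We now use the Gaussian $L_1$ Poincaré inequality (Pisier, 1986): for smooth integrable $U$,
$$\int\Big|U-\int U\,{\rm d}F_l\Big|\,{\rm d}F_l\le C\int|\nabla U|\,{\rm d}F_l.$$
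Take $U=-\log r_j$. It is at most $\log(2k)$ with probability at least $1/(2k)$, so its mean is bounded.

If component $j$ receives more than $d$ clusters, inequality (4.6) and general position give $\Sigma_j\ge c\Delta^2I$. Also $\Sigma_j\le C\Delta^2I$ and $|\mu_j|\le C\Delta$, because $p_j\ge c$. Any two such components thus satisfy $\int|\log(g_j/g_{j'})|\,{\rm d}F_l\le C$ for every $l$. We may give all their clusters to one of them. ∎

### 4.3. *Reaching the True Allocation*

*Lemma 6.* Let $m>3d$. There is $C_1>0$, independent of $\Delta$, with the following property for large $\Delta$. For some $T_n=O(L)$ and all large $n$, the chain started from any balanced pair has $z^{(T_n)}$ equal to a relabelling of $z^*$ with probability at least $\exp(-C_1n)$.

*Proof.* It suffices to prove the bound along the subsequences of proposition 1. Apply lemma 5 to the limit. Clusters with the same value of $j(l)$ form a *group*, and labels that receive no cluster are *spare*. A group is *thin* if it has at most $d$ clusters. At most one group is not thin.

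Leave one cluster of each group to the label of that group, and match the remaining clusters with the spare labels. We shall grow each spare class inside its matched cluster while preserving the groups.

*Step 1: forming the groups.* Since $m>3d$, we can choose $\gamma_m<\gamma<\gamma'<\frac12$. By lemma 1(c), lemma 2 applies to the spare classes. In the first iteration, send them to the sets $S_j^1$, and send every other observation to its group. The spare assignments have probability $e^{-o(n)}$, by inequalities (2.5). The others have probability at least $e^{-Cn}$, by lemmas 3 and 5.

*Step 2: preserving the groups.* Let $nX_1$ be the number of observations allocated to a group other than their own. Let $nX_2$ be the sum of $\Delta^2+|u_i|^2$ over those wrongly allocated to a thin group. Call an allocation *grouped* if
$$X_1\le\min_lp_l^*/4,\qquad X_2\le1,$$
and its spare classes hold at most $2kn/\Delta$ observations in total. The allocation of step 1 is grouped.

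For a group $G$, let $H_G$ be the affine hull of its centres, $e_G$ its dimension and $P_G$ the orthogonal projection on its direction. In a grouped allocation, the class of $G$ contains at least half of each of its clusters. Its mean squared distance to $H_G$ is at most $C$, and its mean squared norm is at most $C\Delta^2$. Its covariance $V$ satisfies
$$c(\Delta^2P_G+I)\le V\le C(\Delta^2P_G+I).$$
The upper bound follows from the two moment bounds. For the lower bound, pairs of points near different centres give $a^{\rm T}Va\ge c\Delta^2|P_Ga|^2-C|a|^2$, which we combine with $V\ge cI$.

Put $Q_G(y)={\rm dist}(y,H_G)^2+|y|^2/\Delta^2$. For typical $\theta$, the component of $G$ then satisfies
$$c\Delta^{-e_G}\exp(-CQ_G)\le g_G\le C\Delta^{-e_G}\exp(-cQ_G).$$
If the cluster of $x_i$ is in $G$, then $Q_G(x_i)\le C(1+|u_i|^2)$. If it is not and $G$ is thin, general position gives $Q_G(x_i)\ge c\Delta^2-|u_i|^2$. With $\tilde g=\sum_Gg_G$, and $G$ the group of the cluster of $x_i$, we obtain
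$$c\Delta^{-e_G}e^{-C|u_i|^2}\le g_G(x_i)\le\tilde g(x_i)\le C\Delta^{-e_G}e^{C|u_i|^2}.\tag{4.7}$$

Condition the untruncated allocation on the next spare classes. The other observations are then allocated independently with probabilities $g_G/\tilde g$. The probability that $x_i$ goes to a wrong thin group is at most
$$\min\{1,C\Delta^d\exp(C|u_i|^2-c\Delta^2)\}.$$
The probability that it goes wrongly to the group that is not thin is at most $\min\{1,C\Delta^{-1}\exp(C|u_i|^2)\}$.

Since the $u_i$ have normal tails, the resulting bounds on $\mathbf EX_1$ and $\mathbf EX_2$ tend to 0 as $n$, and then $\Delta$, tend to infinity. Hence, given next spare classes of total size at most $2kn/\Delta$, the next allocation is grouped with probability at least $\frac12$. All spare classes prescribed below have at least $m$ points, so truncation can only increase the probabilities that we compute.

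*Step 3: moving the spare classes.* Let the spare classes follow $S_j^2,\ldots,S_j^T$. For a matched cluster $l$ in group $G$, let $U_{l,t}$ consist of its first $\lceil n2^{-t}\Delta^{-e_G}\rceil$ observations; here $e_G\ge1$. At iteration $T+1$, send its spare class to $U_{l,t_0}$, where $t_0=\lfloor\frac12\log_2n\rfloor$.

By inequalities (2.5), the prescribed assignments have probability $e^{-o(n)}$, since $n^{2\gamma'}+n^{1/2}L^2=o(n)$. By lemma 3, keeping all other observations out of the spare classes also has probability $e^{-o(n)}$.

*Step 4: growing the spare classes.* Pass from $U_{l,t}$ to $U_{l,t-1}$, for $t=t_0,\ldots,1$. Put $w=2^{-t}$. For typical $\theta$, the spare component $h_l$ satisfies
$$cw\Delta^{-e_G}e^{-C|y-\xi_l|^2}\le h_l(y)\le Cw\Delta^{-e_G}e^{-c|y-\xi_l|^2}.$$
With $h=\sum_lh_l$, inequalities (4.7) give
$$\frac{h_l(x_i)}{\tilde g(x_i)}\ge cwe^{-C|u_i|^2}\ \text{ on cluster }l,\qquad\frac{h(x_i)}{\tilde g(x_i)}\le Cwe^{C|u_i|^2}\ \text{ for all }i.\tag{4.8}$$

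Use $\log(1+y)\le y^\nu/\nu$, with $\nu\in(0,1)$ so small that $\exp(\nu C|u_i|^2)$ has finite mean. The probability of obtaining exactly the prescribed spare classes is
$$\prod_l\prod_{x_i\in U_{l,t-1}}\frac{h_l(x_i)}{\tilde g(x_i)}\ \prod_{i=1}^n\left\{1+\frac{h(x_i)}{\tilde g(x_i)}\right\}^{-1}\ge\exp[-Cn\{w\log(2/w)+w^\nu\}].$$
The exponents sum over $t$ to at most $Cn$ in absolute value.

Finally, at $w=1$, inequalities (4.7) and (4.8) show that each $x_i$ goes to the label reserved for its cluster with probability at least $c\exp(-C|u_i|^2)$. All do so with probability at least $e^{-Cn}$. Requiring typical parameters and grouped allocations throughout costs a factor $4^{-T_n}=e^{-o(n)}$, where $T_n=T+t_0+2$. ∎

### 4.4. *Leaving the True Allocation*

Let $W(z)$ be the minimum, over relabellings of $z$, of
$$\frac1n\sum_{i:z_i\ne z_i^*}|x_i-\xi_{z_i}|^2,$$
and put $\bar W=\max(1,W)$.

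*Lemma 7.* There is $\beta>0$ with the following property. Given $K>1$, $M>0$ and $\epsilon>0$, take $\Delta$ and then $n$ sufficiently large. If $W(z)\le K$ and $\theta$ is produced from $z$ with $\Lambda(z,\theta)\le Mn$, the next allocation $z'$ satisfies
$$\mathbf E[\exp\{\beta nW(z')/\bar W(z)\}\,|\,z,\theta]\le e^{\epsilon n}.$$

*Proof.* Use the labelling that attains $W(z)$. Call $x_i$ *central* if $|u_i|\le\Delta^{1/2}$. The sum of $\Delta^2+|u_i|^2$ over the other observations is at most $\epsilon_\Delta n$, where $\epsilon_\Delta\to0$ as $\Delta\to\infty$.

At most $CKn/\Delta^2$ central observations are misallocated. Class $j$ therefore contains at least half of cluster $j$, and its second moment about $\xi_j$ is at most $C\bar W(z)$. Thus $cI\le\Sigma_j\le C\bar W(z)I$. By expression (2.1), $|\log p_j|$ and $|\mu_j-\xi_j|$ are bounded by a constant $C_{K,M}$.

For central $x_i$ and $j\ne z_i^*$, we have $|x_i-\xi_j|\ge c\Delta$ and
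$$\log g_{z_i^*}(x_i)\ge-C_{K,M}\Delta,\qquad\log g_j(x_i)\le C-c|x_i-\xi_j|^2/\bar W(z).$$
For large $\Delta$, it follows that $r_j(x_i)\le\exp\{-2\beta|x_i-\xi_j|^2/\bar W(z)\}$, with $\beta$ independent of $K$, $M$ and $\Delta$.

In particular, each central observation is correctly allocated with probability at least $\frac12$, so $P(A|\theta)\ge\frac12$. By independence before truncation, the required expectation is at most
$$2\exp(C\epsilon_\Delta n)\{1+k\exp(-c\Delta^2/K)\}^n\le e^{\epsilon n}.\qquad∎$$

### 4.5. *Proof of Theorem 2*

Choose $K$ and $M$ so that $\beta\log K>4C_1$ and $M>4C_1$. Apply lemma 7 with $\epsilon<\beta/(4K)$, and put $a=\beta n/2$. When $W(z)\le K$ and $W(z')>1$,
$$\{\bar W(z')/\bar W(z)\}^a\le\exp\{2aW(z')/\bar W(z)-a/K\}.$$
Thus, whenever $W(z)\le K$,
$$\mathbf E[\bar W(z')^a;\,W(z')>1,\ \Lambda\le Mn\,|\,z]\le\tfrac12\bar W(z)^a.$$
By lemma 7 and Markov's inequality, the event in this expectation also has probability at most $\frac12$.

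Start in $\{W\le1\}$ and iterate these two bounds, stopping when $W$ is next outside $(1,K]$ or when $\Lambda>Mn$. The probability of reaching $\{W>K\}$ before returning to $\{W\le1\}$ is at most
$$K^{-a}+2B\exp(-Mn/2)\le\exp(-2C_1n).$$

Passages between these two sets alternate in direction. In the stationary regime, the two kinds of passage therefore start at the same rate. A path from $\{W>K\}$ to $\{W\le1\}$ contains the start of such a passage, so
$$\Pr\{W(z^{(0)})>K,\ W(z^{(T_n)})\le1\}\le T_n\exp(-2C_1n).$$
By proposition 1 and lemma 6, the left-hand side is at least $\{\Pi_n(W>K)-o(1)\}\exp(-C_1n)$. Hence $\Pi_n(W>K)\to0$. Stationarity and another application of lemma 7 give
$$\Pi_n(W>2K\epsilon/\beta)\to0.\tag{4.9}$$

It remains to identify the limit. Describe each component by the moments $s_j=\int g_j(y)\tau(y-\xi_j)\,{\rm d}y$, where $\tau$ runs over the monomials of degree at most 2. Let $\mathcal U$ be a small closed ball, independent of $\Delta$, about the true value $s^*$.

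If $W(z)\le2K\epsilon/\beta$, the proportion of misallocated observations is at most $\epsilon_\Delta+C/\Delta^2$. The definition of $W$ controls the moments that each class gains, and the Cauchy–Schwarz inequality controls those that it loses. For small $\epsilon$ and large $\Delta$, the empirical moments are therefore well inside $\mathcal U$. By limit (4.9) and proposition 1, with $\Pi_n$-probability tending to 1 the pair $(z,\theta)$ is balanced and a relabelling of $\theta$ lies in $\mathcal U$. Every limit of such parameters is a fixed point in $\mathcal U$.

In these coordinates, equation (4.2) reads $s=\mathcal M(s)$, where $\mathcal M_j(s)=\int r_j(y)\tau(y-\xi_j)\,{\rm d}F$. It holds at $s^*$. For $s\in\mathcal U$ and $y=\xi_l+u$, the derivatives of the integrand with respect to $s$ are bounded by
$$C(\Delta+|u|)^4\{1-r_l(y)\}\le C(\Delta+|u|)^4\min\{1,\exp(C|u|^2-c\Delta^2)\}.$$
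The integral of this bound under $F_l$ tends to 0 as $\Delta\to\infty$. For large $\Delta$, the map $\mathcal M$ thus has Lipschitz constant less than 1 on $\mathcal U$, and $s^*$ is its only fixed point there. ∎

## 5. CONCLUSION

The class size $d+1$ is enough to make the parameter step well defined. Once the covariance matrices are tied to their complete data estimates, consistency of the stationary distribution requires $3d+1$ observations per component. This number is sufficient for the separated mixtures (4.1).

The results have three limitations. First, they concern the stationary distribution, which is what ergodic averages estimate; a well-started run may remain near the true parameter for a very long time before it collapses. Secondly, they rely on redrawing inadmissible allocations, and do not cover versions of SEM that restart or delete a small component. Thirdly, theorem 1 needs no separation but theorem 2 does, and we make no claim of consistency for overlapping components when $m>3d$.

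## REFERENCES

Biernacki, C. and Chrétien, S. (2003) Degeneracy in the maximum likelihood estimation of univariate Gaussian mixtures with EM. *Statist. Probab. Lett.*, **61**, 373–382.

Blömer, J., Bujna, K. and Kuntze, D. (2014) A theoretical and experimental comparison of the EM and SEM algorithm. In *Proc. 22nd Int. Conf. Pattern Recognition*. arXiv:1310.5034.

Boucheron, S., Bousquet, O. and Lugosi, G. (2005) Theory of classification: a survey of some recent advances. *ESAIM Probab. Statist.*, **9**, 323–375.

Celeux, G., Chauveau, D. and Diebolt, J. (1996) Stochastic versions of the EM algorithm: an experimental study in the mixture case. *J. Statist. Comput. Simuln*, **55**, 287–314.

Celeux, G. and Diebolt, J. (1985) The SEM algorithm: a probabilistic teacher algorithm derived from the EM algorithm for the mixture problem. *Comput. Statist. Q.*, **2**, 73–82.

Day, N. E. (1969) Estimating the components of a mixture of normal distributions. *Biometrika*, **56**, 463–474.

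Dempster, A. P., Laird, N. M. and Rubin, D. B. (1977) Maximum likelihood from incomplete data via the EM algorithm (with discussion). *J. R. Statist. Soc.* B, **39**, 1–38.

Diebolt, J. and Celeux, G. (1993) Asymptotic properties of a stochastic EM algorithm for estimating mixing proportions. *Stoch. Models*, **9**, 599–613.

Diebolt, J. and Robert, C. P. (1994) Estimation of finite mixture distributions through Bayesian sampling. *J. R. Statist. Soc.* B, **56**, 363–375.

Freidlin, M. I. and Wentzell, A. D. (1984) *Random Perturbations of Dynamical Systems*. New York: Springer.

Grimmett, G. and Janson, S. (2003) On smallest triangles. *Random Struct. Algorithms*, **23**, 206–223.

Nielsen, S. F. (2000) The stochastic EM algorithm: estimation and asymptotic results. *Bernoulli*, **6**, 457–489.

Pisier, G. (1986) Probabilistic methods in the geometry of Banach spaces. *Lect. Notes Math.*, **1206**, 167–241.

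Policello, G. E. (1981) Conditional maximum likelihood estimation in Gaussian mixtures. In *Statistical Distributions in Scientific Work*, vol. 5, pp. 111–125. Dordrecht: Reidel.

Shtarkov, Yu. M. (1987) Universal sequential coding of single messages. *Probl. Inform. Transm.*, **23**, 175–186.

Wasserman, L. (2000) Asymptotic inference for mixture models by using data-dependent priors. *J. R. Statist. Soc.* B, **62**, 159–180.
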